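# Transition to Linearity of Wide Neural Networks is the First Step of a Depth Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network of width $m$ is nearly linear in an $O(1)$-neighborhood of its Gaussian initialization, and its tangent kernel hardly changes until the weights have moved by about $\sqrt m$. What can the network compute in between? We show that within distance $R$, a smooth network of any fixed depth is uniformly approximated by a $k$-level model, with error $\tilde O(R(R/\sqrt m)^k)$. The case $k=1$ is the transition to linearity. We then determine how far the weights must move to fit a Boolean task. For sufficiently deep networks of large quasi-polynomial width, the exponent of this distance is exactly $\frac{k-1}{2k}$, where $k$ is the depth of the task in a hierarchy of threshold circuits. Below $1/2$, the exponent can therefore take only the values $0,\frac14,\frac13,\frac38,\dots$ At polynomial width, we prove that parity needs distance $m^{1/4-o(1)}$ and that the generalized inner product needs distance $m^{1/3-o(1)}$. Both exponents are optimal.

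## 1 Introduction

Wide neural networks train like linear models (Jacot et al., 2018; Lee et al., 2019). Liu et al. (2020) traced this to a property of the network function. On a ball of radius $R$ around a random initialization $\theta_0$,
$$
f(\theta)=f(\theta_0)+\nabla f(\theta_0)^T(\theta-\theta_0)+\tilde O\big(\mathrm{poly}(R)/\sqrt m\big). \tag{1}
$$
Liu et al. (2022) explained this "transition to linearity" structurally. They regard the network as a hierarchy of assembly models, in which each neuron combines many weak sub-models and none of these dominates. Zhu et al. (2022) extended Eq. (1) to acyclic architectures.

In this picture the whole hierarchy acts as a single level when $R=O(1)$. At distances of order $\sqrt m$, on the other hand, entire layers can be rewritten. How does depth return as the radius grows? How far must the weights travel to solve a task that needs depth?

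In this paper we show that the levels return one at a time, at explicit powers of the width.

In Section 2 we construct models $f_1,f_2,\dots$ such that the trained parameters pass through only $k-1$ nested activations in $f_k$, whatever the depth of the network. We prove that, uniformly on the ball,
$$
|f(\theta)-f_k(\theta)|\le CR\Big(CR\sqrt{\log m/m}\Big)^k .
$$
The key fact is a collective form of "no dominating sub-models". A move of length $R$ can substantially change a coalition of about $R^2$ neurons. But the influence of any such coalition on any other is only $\tilde O(R/\sqrt m)$. Each further level of computation pays this factor once.

In Section 3 we show that this accounting is exact. A task that can be fitted below distance $m^{k/(2k+2)}$ has threshold circuits of depth $k$. Conversely, such circuits can be implemented at distance $m^{(k-1)/(2k)+o(1)}$. Enlarging the ball from the second radius to the first thus adds no new tasks. The classification covers arbitrary labelled subsets of the Boolean cube, with no sparsity or distributional assumption. Its lower bounds hold for every point of the ball, so they apply to every training algorithm. Its upper bounds assert that a solution exists, and do not assert that gradient descent finds it.

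We close this section with the most closely related lines of work.

**Higher-order expansions.** Building on Allen-Zhu et al. (2019a), Bai and Lee (2020) couple two-layer networks with higher Taylor terms. When all neurons move equally, the $k$-th term becomes of order one at distance $m^{(k-1)/(2k)}$. The same exponents appear here, but they index depth rather than polynomial degree. A Taylor polynomial cannot describe the whole ball, because the movement may concentrate on a few neurons.

**Kernel lower bounds and specialized neurons.** Results such as Yehudai and Shamir (2019) and Daniely and Malach (2020) exhibit tasks beyond the reach of the linear model. They concern the first step of our hierarchy. Rubin et al. (2025) give heuristic scaling arguments for Bayesian networks, in which groups of neurons specialize to a common feature. Our construction uses groups of this kind.

**Threshold circuits.** The correspondence between networks and threshold circuits of comparable *architectural* depth is classical (Maass et al., 1991). It is also a known barrier to depth separation (Vardi and Shamir, 2020). Here the architecture is fixed, and the radius determines the circuit depth.

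**Parallel evaluation.** Our $f_k$ is the $k$-th Newton iterate for the equations of the forward pass. Danieli et al. (2023) use this iteration to evaluate layers in parallel. We start it from the pre-activations at initialization and bound its error using the width.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. Scalar functions and products of vectors act entry-wise, and $\mathrm{clip}_\tau$ truncates entries to $[-\tau,\tau]$. We set $\mathrm{sign}(0)=1$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the depth and the activation. In Section 3 they may also depend on the fixed parameters of each statement.

## 2 Wide Neural Networks as Few-Level Assembly Models

**Setup.** Fix a depth $L\ge2$ and let $m\ge3$. For an input $x\in\mathbb R^d$ with $\|x\|^2\le d$, define
$$
z^{(1)}=\tfrac1{\sqrt d}W^{(1)}x,\qquad z^{(l)}=\tfrac1{\sqrt m}W^{(l)}\sigma(z^{(l-1)}),\qquad f=z^{(L)}\in\mathbb R .
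$$
All hidden layers have width $m$. The vector $\theta$ collects all the weights, and $\theta_0$ is standard Gaussian. A subscript $0$ denotes a value at $\theta_0$.

Stack all pre-activations into $z\in\mathbb R^N$, where $N=(L-1)m+1$. Then
$$
z=u+A\sigma(z). \tag{2}
$$
Here $u=(z^{(1)},0,\dots,0)$, and $A$ has the blocks $W^{(l)}/\sqrt m$, $l\ge2$, just below the diagonal.

**Assumption 1 (Smoothness).** The activation $\sigma$ extends holomorphically to a strip around the real axis, and $\sigma'$ is bounded on that strip.

**Assumption 2 (Shape).** For some $c>0$, as $s\to\pm\infty$, either $\sigma(s)=a_\pm+O(e^{-c|s|})$ with $a_+\ne a_-$, or $\sigma(s)=\max(s,0)+O(e^{-c|s|})$.

**Remark 1.** Sigmoid, tanh, erf, softplus, GELU and SiLU satisfy both assumptions. This section uses only that $\sigma',\sigma'',\sigma'''$ are bounded on $\mathbb R$.

**The $k$-level model.** Put $D(y)=\mathrm{diag}\,\sigma'(y)$ and $\psi(s)=\sigma(s)-s\sigma'(s)$. Replace $\sigma$ in Eq. (2) by its tangent at $y$. The resulting linear system has the solution
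$$
\mathcal N(y)=\sum_{i=0}^{L-1}\big(AD(y)\big)^i\big(u+A\psi(y)\big). \tag{3}
$$
Starting from $z_0=z(\theta_0)$, define $z_{k+1}=\mathcal N(z_k)$, and let $f_k$ be the output coordinate of $z_k$. Each step applies scalar functions to all neurons at once and assembles the results by a polynomial of degree at most $L$.

**Theorem 1 (Depth collapse).** *There is $C=C(L,\sigma)$ with the following property. Fix $x$ and $R\ge1$ such that $\varepsilon:=CR\sqrt{\log m/m}\le1$. With probability at least $1-Cm^{-R^2}$, for all $\theta$ with $\|\theta-\theta_0\|\le R$ and all $k\ge0$,*
$$
\|z(\theta)-z_k(\theta)\|_\infty\le CR\,\varepsilon^k .
$$

**Remark 2.** We have $z_1-z_0=(I-AD(z_0))^{-1}[u-u_0+(A-A_0)\sigma(z_0)]$. Replacing $A$ by $A_0$ inside the inverse gives the linearized network, and changes this expression by $O(R^2/\sqrt m)$. So the case $k=1$ is the transition to linearity of all pre-activations.

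**Overview of the methodology.** The nonlinear error of one layer is not small in Euclidean norm. The next random layer, however, spreads it over many neurons. We therefore measure errors by their size on coalitions of about $R^2$ neurons, and prove a contraction in that norm.

### 2.1 No dominating coalitions

Put $\delta=R\sqrt{\log m/m}$. We may assume $\delta\le1/2$. Define
$$
\|v\|_\sharp=\max(\|v\|,\|v\|_1/R),\qquad T=\{v:\|v\|_\sharp\le1\}.
$$
The dual norm is
$$
\|w\|_\flat=\max_{v\in T}\langle v,w\rangle=\min_{w=a+b}\big(\|a\|+R\|b\|_\infty\big).
$$
It satisfies $\|w\|_\infty\le\|w\|_\flat\le\|w\|$. If $\|g\|_\infty\lesssim1$ and $\|g\|\lesssim R$, then the decomposition above and Cauchy–Schwarz give
$$
\|gw\|\lesssim\|w\|_\flat,\qquad \|gw\|_\sharp\lesssim\|w\|. \tag{4}
$$
Since clipping is the Euclidean projection onto a cube,
$$
\|w\|_\flat\le R\tau\quad\Longrightarrow\quad\|w-\mathrm{clip}_\tau w\|\le\|w\|_\flat . \tag{5}
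$$

Call a random map $\Phi:T\to\mathbb R^N$ *adapted* if its layer-$l$ block $\Phi^{(l)}$ is determined by $W_0^{(1)},\dots,W_0^{(l)}$.

**Lemma 1.** *Let $\Phi$ be adapted and Lipschitz in the Euclidean norm, with $\Phi(0)=0$. With probability at least $1-Lm^{-R^2}$,*
$$\sup_{v\in T}\|A_0\Phi(v)\|_\flat\lesssim\delta\,\mathrm{Lip}(\Phi).$$

*Proof.* We use the argument behind Chevet's inequality (see Vershynin, 2018). Condition on the first $l$ weight matrices and let $\Lambda=\mathrm{Lip}(\Phi^{(l)})$. The Gaussian process
$$X_{w,v}=\langle w^{(l+1)},W_0^{(l+1)}\Phi^{(l)}(v)\rangle,\qquad w,v\in T,$$
has variance at most $\Lambda^2$, and
$$
\mathbb E(X_{w,v}-X_{w',v'})^2\le2\Lambda^2\big(\|w-w'\|^2+\|v-v'\|^2\big).
$$
The Gaussian width of $T$ is at most $R\sqrt{2\log 2N}$. The Sudakov–Fernique inequality therefore gives $\mathbb E\sup X\lesssim\Lambda R\sqrt{\log m}$. By Gaussian concentration, $\sup X$ exceeds its mean by $\Lambda R\sqrt{2\log m}$ with probability at most $m^{-R^2}$. Divide by $\sqrt m$ and sum over $l$. ∎

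Except with probability $2Le^{-m/2}\le2Lm^{-R^2}$, we have $\|z_0^{(1)}\|\le3\sqrt m$ and $\|W_0^{(l)}\|\le3\sqrt m$ for $l\ge2$. Then $\|\sigma(z_0)\|\lesssim\sqrt m$. Hence, throughout the ball,
$$
\|A_0\|\lesssim1,\qquad \|A-A_0\|\le\delta,\qquad \|u-u_0+(A-A_0)\sigma(z_0)\|\lesssim R. \tag{6}
$$

The response of the pre-activations to a perturbation of the post-activations is given by
$$
M[y]=(I-AD(y))^{-1}A,\qquad M_*=(I-A_0D(z_0))^{-1}A_0 .
$$
These inverses are finite Neumann sums, so both matrices have norm $O(1)$. We now apply Lemma 1 twice, and from then on work on the intersection of these events.

**Property 1: Coalitions interact weakly.** The linear map $\Phi_1=(I-D(z_0)A_0)^{-1}$ is adapted, and $M_*=A_0\Phi_1$. Hence, for a deterministic constant $C_1$ and all $v$,
$$
\|M_*v\|_\flat\le C_1\delta\|v\|_\sharp. \tag{7}
$$

**Property 2: Dispersed signals do not refocus.** Let $\tau=C_1\delta/R$ and $\Phi_2(v)=\sigma''(z_0)(\mathrm{clip}_\tau M_*v)^2$. The map $\Phi_1\circ\Phi_2$ is adapted and has Lipschitz constant $O(\tau)$. Hence
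$$
\sup_{v\in T}\|M_*\Phi_2(v)\|_\flat\lesssim\delta^2/R. \tag{8}
$$

The next lemma carries Property 1 to the whole ball.

**Lemma 2.** *If $\|\theta-\theta_0\|\le R$ and $\|y-z_0\|\lesssim R$, then for all $v$,*
$$
\|(M[y]-M_*)v\|\lesssim\delta\|v\|_\sharp,\qquad \|(M[y]-M_*)v\|_\flat\lesssim\delta\|v\|.
$$

*Proof.* Let $M'=(I-A_0D(y))^{-1}A_0$. By Eq. (6), $\|M[y]-M'\|\lesssim\delta$. With $E=D(y)-D(z_0)$, the resolvent identity gives
$$M'-M_*=M'EM_*=M_*EM'.$$
The diagonal of $E$ satisfies the hypothesis of Eq. (4). Together with Eq. (7), this gives
$$
\|M'EM_*v\|\lesssim\|M_*v\|_\flat\lesssim\delta\|v\|_\sharp,\qquad
\|M_*EM'v\|_\flat\lesssim\delta\|EM'v\|_\sharp\lesssim\delta\|v\|. \qquad∎
$$

### 2.2 From level $k$ to level $k+1$

*Proof of Theorem 1.* Write $e_k=z-z_k$, $p_k=\|e_k\|_\flat$ and $q_k=\|e_k\|$. Let
$$\phi(y,e)=\sigma(y+e)-\sigma(y)-\sigma'(y)e,$$
and note that $|\partial_e\phi|\lesssim\min(1,|e|)$. Subtracting the equation for $z_{k+1}$ from Eq. (2) yields
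$$
e_{k+1}=M[z_k]\,r_k,\qquad r_k=\phi(z_k,e_k).
$$
By Eq. (6) and induction over the layers, $p_0\le q_0\lesssim R$.

Suppose $q_k\lesssim R$. Since $|r_k|\lesssim|e_k|\min(1,|e_k|)$, Eq. (4) gives $\|r_k\|\lesssim p_k$. Also $\|r_k\|_1\lesssim q_k^2$. By Eq. (7) and Lemma 2,
$$
q_{k+1}\lesssim p_k,\qquad p_{k+1}\lesssim\delta\,(p_k+q_k^2/R). \tag{9}
$$
In particular $q_1\lesssim R$, $p_1\lesssim\delta R$ and $q_2\lesssim\delta R$.

*The second level.* Eq. (9) only gives $p_2\lesssim\delta R$. We use Property 2 to gain another factor $\delta$. Write $r_0=\mu v$ with $v\in T$ and $0\le\mu\lesssim R$. Put
$$b=\mu\,\mathrm{clip}_\tau(M_*v),\qquad a=e_1-b.$$
By Lemma 2 and Eqs. (5) and (7),
$$
\|a\|\lesssim\delta R,\qquad\|b\|_\infty\lesssim\delta,\qquad\|b\|\lesssim R.
$$
Now split
$$
r_1=\big[\phi(z_1,a+b)-\phi(z_1,b)\big]+\big[\phi(z_1,b)-\tfrac12\sigma''(z_0)b^2\big]+\tfrac12\mu^2\Phi_2(v).
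$$

- The first term is entry-wise $O(|a|\min(1,|a|+|b|))$. By Eq. (4), its $\sharp$-norm is $O(\delta R)$.
- The second term is entry-wise $O(|b|^3+|z_1-z_0|b^2)$. Its Euclidean norm is $O(\delta^2R)$.
- The third term is covered by Eq. (8).

Thus $\|M_*r_1\|_\flat\lesssim\delta^2R$. Lemma 2 also gives $\|(M[z_1]-M_*)r_1\|_\flat\lesssim\delta\|r_1\|\lesssim\delta^2R$. Hence $p_2\lesssim\delta^2R$.

*Higher levels.* Let $C_2\ge1$ be a constant for which Eq. (9) holds whenever $q_k\le R$. Enlarge it so that $q_2\le C_2\delta R$ and $p_2\le C_2\delta^2R$. Take $\varepsilon=C\delta$ with $C\ge2C_2^2$. We claim that for $k\ge2$,
$$
q_k\le R\varepsilon^{k-1},\qquad p_k\le R\varepsilon^k/C_2 .
$$
This holds for $k=2$. If it holds for $k$, then $q_{k+1}\le R\varepsilon^k$. Since $2k-2\ge k$, we also get $p_{k+1}\le2C_2\delta R\varepsilon^k\le R\varepsilon^{k+1}/C_2$. Finally, $\|e_k\|_\infty\le p_k$. ∎

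The same estimates recover the stability of the tangent kernel, which is familiar in other forms (e.g., Allen-Zhu et al., 2019b).

**Corollary 1.** *On the same event, $\|\nabla f(\theta)-\nabla f(\theta_0)\|\lesssim\varepsilon$ throughout the ball.*

*Proof.* The back-propagated vector $\pi$ is the output row of $I+M[z]D(z)$. By Lemma 2 and Eqs. (4) and (7), $\|(M[z]D(z)-M_*D(z_0))w\|_\flat\lesssim\delta\|w\|$ for all $w$. So $\|\pi-\pi_0\|\lesssim\delta$. The blocks of $\nabla f$ are $\pi^{(1)}x^T/\sqrt d$ and $\pi^{(l)}\sigma(z^{(l-1)})^T/\sqrt m$, and $\|z-z_0\|\lesssim R$. ∎

**Extension to other architectures.** Theorem 1 also holds on any acyclic graph with $L$ layers and $m^{O(1)}$ neurons, normalized by in-degree, under two conditions. Every neuron after the first layer has at least $m$ parent neurons, and every neuron has $O(m)$ children. This includes densely connected hidden layers and the tree-shaped hierarchies of Liu et al. (2022).

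Only Lemma 1 and Eq. (6) use the architecture. The increment bound in Lemma 1 still holds, because the entries of $A_0$ are independent with variance at most $1/m$. The row and column sums of these variances are bounded, so $\|A_0\|\lesssim1$ by Bandeira and van Handel (2016). Finally, $\chi^2$ tail bounds show, layer by layer, that the parents of every neuron have bounded mean square activation. This gives the last part of Eq. (6).

## 3 Distance from Initialization as Circuit Depth

**Setup.** A *task* is a function $h:X\to\{\pm1\}$ on a non-empty set $X\subseteq\{\pm1\}^n$. The network receives $x=(\xi,1)$ for $\xi\in X$, so $d=n+1$. Fix $\beta\in[0,1/2)$ and define
$$
\mathrm{dist}(h)=\inf\big\{\|\theta-\theta_0\|:\ h(\xi)\,m^{-\beta}f(\theta;\xi)\ge1\ \text{ for all }\xi\in X\big\}.
$$
The usual tangent kernel normalization is $\beta=0$, and $\beta\to1/2$ approaches the mean-field normalization. Put
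$$
\alpha_k=\frac12-\frac{1-2\beta}{2k}.
$$

**Threshold circuits.** Let $t,B\ge2$ be integers. A *$(j,t,B)$-sum* is a function $\sum_ic_iG_i$ with at most $B$ terms and $\sum_i|c_i|\le B$, where:

- for $j=1$, each $G_i$ is a monomial in $\xi$ of degree at most $t$;
- for $j>1$, each $G_i$ is the sign of a $(j-1,t,B)$-sum with integer coefficients.

A *$(k,t,B)$-circuit* for $h$ is a $(k,t,B)$-sum $g$ with integer coefficients such that $hg\ge1$ on $X$. In other words, it is a depth-$k$ threshold circuit over monomials.

The *depth* of a family $h=(h_n)$ is the least $k$ such that, for all large $n$, $h_n$ has a $(k,t,B)$-circuit with $t,\log B\le(\log n)^{O(1)}$. The families of finite depth form the quasi-polynomial version of the class $\mathsf{TC}^0$.

Given widths $m=m(n)$, define the *distance exponent*
$$
\rho(h)=\inf\{\alpha\ge0:\ \mathbb P(\mathrm{dist}(h_n)\le m^\alpha)\to1\}.
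$$

**Theorem 2 (Distance measures depth).** *Let $m=\lceil\exp(\log^\nu n)\rceil$ with $\nu>1$.*

1. *For every $L$, a family of depth at least $k$ has $\rho(h)\ge\alpha_k$. In particular, infinite depth implies $\rho(h)\ge1/2$.*
2. *If $h$ has depth $k$ and $L\ge k+1$, then $\rho(h)=\alpha_k$ for all sufficiently large $\nu$.*

**Remark 3.** Layers beyond the $(k+1)$-th do not lower the exponent. By Corollary 1, every step of the hierarchy takes place where the tangent kernel is constant up to $o(1)$. So a nearly constant kernel does not confine a network to the tasks of a kernel machine.

**Remark 4.** Gradient flow on a non-negative loss $\mathcal L$ satisfies $\|\theta_s-\theta_0\|^2\le s\,\mathcal L(\theta_0)$. It therefore needs time at least $\mathrm{dist}(h)^2/\mathcal L(\theta_0)$ to fit $h$.

We prove the two directions separately, in quantitative form.

### 3.1 From networks to circuits

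**Proposition 1.** *Fix $k\ge1$ and $\alpha<\alpha_{k+1}$, and let $m\ge n$ be large. Suppose $\mathbb P(\mathrm{dist}(h)\le m^\alpha)\ge1/m$. Then $h$ has a $(k,t,m^{O(t)})$-circuit with $t=(\log m)^{O(1)}$.*

*If moreover $m\le n^{O(1)}$ and $X$ lies in a subcube with at most $\sqrt n$ free coordinates, then one can take $t=O(1)$.*

We need two lemmas. The first says that products cost no depth and that an activation costs one level. It uses standard circuit manipulations (Maass et al., 1991; Hajnal et al., 1993).

**Lemma 3.** *Let $g,g'$ be $(j,t,B)$-sums. Then $gg'$ is a $(j,2t,B^{O(1)})$-sum. If $F$ is $B$-Lipschitz and $|F(0)|\le B$, then $F(g)$ is uniformly within $1/B$ of a $(j+1,t,B^{O(1)})$-sum.*

*Proof.* Every function $\Psi$ of an integer $y\in[-Y,Y]$ satisfies
$$
\Psi(y)=\Psi(-Y)+\sum_{i=-Y+1}^{Y}\big(\Psi(i)-\Psi(i-1)\big)\frac{1+\mathrm{sign}(y-i)}2. \tag{10}
$$
For the second claim, round the coefficients of $g$ to multiples of $B^{-3}$. This changes $F(g)$ by at most $1/B$, and Eq. (10) then applies.

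The first claim is clear for $j=1$. For $j>1$, let $y,y'$ be integer sums bounded by $B$. The product $\mathrm{sign}(y)\,\mathrm{sign}(y')$ is a function of the single integer sum $y+(2B+1)y'$, so Eq. (10) applies again. ∎

The starting point $z_0$ is itself computed by a network of depth $L$. The second lemma removes this hidden depth, one input at a time. Replacing the activations of a random network by polynomials is an idea also used by Daniely et al. (2023).

**Lemma 4.** *Fix $p,b\ge2$ and let $m$ be large. For each coordinate $F$ of $z_0$, $\sigma(z_0)$ or $\sigma'(z_0)$, there is a polynomial $\tilde F$ in $\xi$, with coefficients depending on $\theta_0$ and with degree $(\log m)^{O(1)}$, such that*
$$
\max_\xi\ \|F(\xi)-\tilde F(\xi)\|_{L^p(\theta_0)}\le m^{-b}.
$$
*On a subcube with at most $\sqrt n$ free coordinates, and for $m\le n^{O(1)}$, degree $O(1)$ suffices.*

The proof is in Appendix A.

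*Proof of Proposition 1.* Since $\alpha_{k+1}\ge1/4$, we may assume $\alpha\ge1/5$. Let $R=m^\alpha$. Apply Lemma 4 with $p=L+1$ and a large constant $b$. Below, the exponents written $O(1)$ do not depend on $b$. In the second case of the proposition, "cube" means the subcube.

Let $\mathcal S$ be the event that $\mathrm{dist}(h)\le R$, that $\|\theta_0\|\le m^2$, and that each $\tilde F$ has mean square at most $m^4$ over the cube. The $F$ have bounded moments (Appendix A), so Markov's inequality gives $\mathbb P(\mathcal S)\ge1/(2m)$. On $\mathcal S$, let $\theta$ be the solution nearest to $\theta_0$, which is almost surely unique. By Parseval's identity, each $\tilde F$ is a $(1,t,m^{O(t)})$-sum.

*The first level.* By Eq. (3), $z_1$ is a polynomial of degree at most $L+1$ in $u,z_0,\sigma(z_0),\sigma'(z_0)$. On $\mathcal S$, its number of terms and its coefficients are $m^{O(1)}$. Substitute the polynomials $\tilde F$, and recall that $u$ is affine in $\xi$. This gives a vector $y_1$ of level-one sums. By Hölder's inequality, for every $\xi$,
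$$
\mathbb E\big[\mathbf 1_{\mathcal S}\|y_1-z_1\|\big]\le m^{O(1)-b}.
$$

*The later levels.* On $\mathcal S$, all entries of $z,z_0,\dots,z_k$ are bounded at every input by some $Y=m^{O(1)}$. The map $\mathcal N\circ\mathrm{clip}_Y$ sends $z_j$ to $z_{j+1}$ and is $m^{O(1)}$-Lipschitz. It is a bounded-degree polynomial in $u$ and in $m^{O(1)}$-Lipschitz functions of single coordinates.

Lemma 3 therefore gives a vector $y_{j+1}$ of level-$(j+1)$ sums within $m^{-b}$ of $\mathcal N(\mathrm{clip}_Yy_j)$. Here $u$ is raised to the required level by applying the lemma with $F(s)=s$. It follows that
$$\|y_k-z_k\|\le m^{O(1)}(\|y_1-z_1\|+m^{-b}).$$
After multiplying $t$ by a constant, the output coordinate $g$ of $y_k$ is a $(k,t,B)$-sum with $B=m^{O(t)}$.

*Averaging over the initialization.* For every fixed $\xi$, Theorem 1 gives
$$
\mathbb E\big[\,|f(\theta;\xi)-g(\xi)|\ \big|\ \mathcal S\big]\le CR\varepsilon^k+m^{O(1)}\big(m^{-R^2}+m^{-b}\big).
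$$
The condition $\alpha<\alpha_{k+1}$ is equivalent to $\alpha+k(\alpha-\frac12)<\beta$. So for large $b$ the right side is $o(m^\beta)$. Hence $h\cdot\mathbb E[g\mid\mathcal S]\ge1/2$ on all of $X$.

By Hoeffding's inequality and a union bound over the cube, some average of $O(nB^2)$ samples of $g$ has margin $1/4$ on $X$. Averaging adds no level. Scaling and rounding its top coefficients gives the circuit. ∎

### 3.2 From circuits to networks

**Proposition 2.** *Let $L\ge k+1$. There is a constant $c$ with the following property. Suppose $h$ has a $(k,t,B)$-circuit, put $Q=(Bn^{t^c})^c$, and let $Q^c\le m\le e^n$. Then $\mathrm{dist}(h)\le Qm^{\alpha_k}$ with probability tending to one as $n\to\infty$.*

Say that a vector $v$ *reads $G$ from layer $l$ with error $\zeta$* if
$$\big|\langle v,\sigma(z^{(l)}(\xi))\rangle/\sqrt m-G(\xi)\big|\le\zeta\qquad\text{for all }\xi\in\{\pm1\}^n.$$

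**Lemma 5.** *Let $m\ge n^2$ and fix a hidden layer. There is $Q_0=n^{t^{O(1)}}$ such that, with probability tending to one, every monomial of degree at most $t$ is read from that layer at initialization, by a vector of norm at most $Q_0$, with error $Q_0/\sqrt m$.*

The proof is in Appendix B.

*Proof of Proposition 2.* Call the monomials the units of level $0$, and the gates the units of levels $1,\dots,k-1$. Include the constant $1$ at each level, so that each level has $O(B^k)$ units. Replacing each gate input $y$ by $2y+1$, we may assume $|y|\ge1$.

Let $\Lambda=nB^k$. By Assumption 2, whenever $|y|\ge1$ and $|\eta_i|\le\eta\le1/2$, one of the expressions
$$
\frac{\sigma(\Lambda(y+\eta_1))-\sigma(\Lambda(-y+\eta_2))}{a_+-a_-},\qquad
\frac{\sigma(\Lambda(y+1+\eta_1))-\sigma(\Lambda(y-1+\eta_2))-\sigma(\Lambda(1+\eta_3))}{\Lambda} \tag{11}
$$
equals $\mathrm{sign}(y)+O(\eta+1/\Lambda)$, according to the shape of $\sigma$. So at most three neurons emulate a gate.

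Leave the first $l_0=L-k$ layers unchanged. Put $\gamma=m^{-(1-2\beta)/k}$ and $N_j=\lceil m\gamma^j\rceil$. We arrange that each level-$j$ unit $G$ is read from layer $l_0+j$ by a vector $v_G$ with
$$
\|v_G\|\lesssim Q_0\sqrt{m/N_j}\qquad\text{and error}\qquad\zeta_j\lesssim B^{j-k}/\sqrt n. \tag{12}
$$
For $j=0$ this follows from Lemma 5.

*The inductive step.* Assign to each level-$j$ gate $N_j$ disjoint copies of the neurons in Eq. (11). Each such neuron needs an input $\Lambda\sum_Gw_GG$, where $G$ ranges over level $j-1$ and $\sum|w_G|\lesssim B$. Add $\Lambda\sum_Gw_Gv_G$ to its row of weights. The layer then moves by at most a constant times
$$
\sqrt{B^kN_j}\cdot\Lambda BQ_0\sqrt{m/N_{j-1}}\ \lesssim\ B^{k/2+1}\Lambda Q_0\,m^{\alpha_k}.
$$
For large $c$, the condition $m\ge Q^c$ ensures that there are enough neurons and that this movement is at most $\sqrt m$. So, with probability tending to one, all activation vectors keep norm $O(\sqrt m)$.

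The initial row of a neuron is independent of the modified earlier layers. Its contribution to the pre-activation is therefore conditionally Gaussian with bounded variance. By a union bound over at most $Lm2^n$ pairs of a neuron and an input, all these contributions are $O(\sqrt n)$.

Thus Eq. (11) applies with $\eta\lesssim B\zeta_{j-1}+\sqrt n/\Lambda$. Averaging over the $N_j$ copies gives a reading vector with at most $3N_j$ non-zero entries, each of size $O(\sqrt m/N_j)$. This proves Eq. (12).

*The output.* Write the circuit as $g=\sum_Gw_GG$, and add $nm^\beta\sum_Gw_Gv_G$ to the output weights. Then
$$f=nm^\beta(g+o(1))+O(\sqrt n),$$
so $hf\ge m^\beta$ on $X$. This move has length $O(nBQ_0\,m^\beta\gamma^{-(k-1)/2})=O(nBQ_0\,m^{\alpha_k})$. ∎

**Concluding the proof of Theorem 2.** Let $k\ge2$ and suppose $\rho(h)<\alpha_k$. Proposition 1, applied with $k-1$, shows that $h$ has depth at most $k-1$. For $k=1$ we must show $\rho(h)\ge\beta$. This follows from Theorem 1 with $k=0$, since $f(\theta_0;\xi)$ is bounded in probability at any one input. This proves part 1.

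If $h$ has depth $k$, then $\log Q\le(\log n)^{O(1)}$ in Proposition 2. So $Q=m^{o(1)}$ for large $\nu$, and part 2 follows. ∎

**Example: Explicit tasks.** Take $\beta=0$. Majority has depth one and exponent $0$. Parity is a function of $\sum_i\xi_i$, so it has depth at most two by Eq. (10). It is orthogonal to every polynomial of degree below $n$, so its depth is exactly two (Minsky and Papert, 1969), and its exponent is $1/4$.

More generally, every family in $\mathsf{ACC}^0$ is a function of an integer polynomial with polylogarithmic degree and quasi-polynomial coefficients (Beigel and Tarui, 1994). All such families have exponent at most $1/4$.

At polynomial width we can locate the next step as well. Let $\mathrm{GIP}_n$, the generalized inner product, be the parity of $\lfloor\sqrt n\rfloor$ conjunctions on disjoint blocks of $\lfloor\sqrt n\rfloor$ variables.

**Theorem 3 (Polynomial width).** *Let $\beta=0$, $L\ge4$ and $m=\lceil n^\nu\rceil$ with $\nu\ge1$ fixed. For every $\eta>0$, with probability tending to one,*
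$$
\mathrm{dist}(\mathrm{Parity}_n)\ge m^{1/4-\eta},\qquad \mathrm{dist}(\mathrm{GIP}_n)\ge m^{1/3-\eta}.
$$
*There is a constant $c$, independent of $\nu$, such that for $\nu\ge c$ these distances are at most $n^cm^{1/4}$ and $n^cm^{1/3}$, with probability tending to one.*

*Proof.* A conjunction is a single gate. By Eq. (10), the two tasks have circuits of depth two and three respectively, with $t=2$ and $B=n^{O(1)}$. Proposition 2 gives the upper bounds. The lower bound for parity follows from Proposition 1 with $k=1$.

For $\mathrm{GIP}_n$, suppose the distance is at most $m^{1/3-\eta}$ with probability at least $1/m$. Restrict to $r=\lfloor n^{1/4}\rfloor$ blocks with $r$ free variables each. Set the other variables of those blocks to true and all remaining variables to false. Proposition 1 gives a $(2,t,B)$-circuit $g$ for this restriction, with $t=O(1)$ and $B=n^{O(1)}$. Restrict further to $t+1$ free variables per block.

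We now follow Håstad and Goldmann (1991). Consider $t+1$ players, where player $i$ sees everything except the $i$-th variable of each block. Each monomial of degree at most $t$ is seen by some player. So each gate of $g$ can be evaluated with $O(\log n)$ bits of communication.

By Babai et al. (1992), for a fixed number of players, an $s$-bit protocol has correlation at most $2^{s-\Omega(r)}$ with the generalized inner product on $r$ blocks, under uniform inputs. Hence
$$1\le\mathbb E[\mathrm{GIP}\cdot g]\le n^{O(1)}2^{-\Omega(r)},$$
which is false for large $n$. ∎

**Remark 5.** The width sets the size of the available circuits, and the radius sets their depth. Since $\mathrm{GIP}$ lies in $\mathsf{ACC}^0$, its exponent falls to $1/4$ at the larger widths of Theorem 2.

## 4 Conclusion and Future directions

We have shown that the weakness of the sub-models of a wide network governs its behavior far beyond the linear regime. Coalitions of neurons interact with strength $\tilde O(R/\sqrt m)$, and each level of computation pays this factor once. As a result, the exponent of the distance needed to fit a task is determined by the circuit depth of the task.

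Theorem 2 needs no complexity assumption, but it does not say that every value $\alpha_k$ is attained. That is equivalent to strictness of the circuit hierarchy, which to our knowledge is open. The theorem also shows what stronger lower bounds would entail. A task needs distance exponent $1/2$ at every fixed depth and every quasi-polynomial width exactly when it lies outside quasi-polynomial $\mathsf{TC}^0$.

Our proofs require a smooth activation and a fixed depth. ReLU networks, growing depth and shared weights remain to be treated. It would also be valuable to know for which data distributions gradient descent reaches a solution at the optimal distance.

## A Proof of Lemma 4

**Moments.** Fix $\xi$. We can write $z_0^{(l)}=s_lg_l$, where $g_l$ is a standard Gaussian vector independent of the earlier layers, $s_1=1$, and $s_{l+1}\lesssim1+s_l\|g_l\|/\sqrt m$. For $2\le q\le m$, induction gives $\|s_l\|_{L^q}\lesssim1$. So every pre-activation $Z$ satisfies
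$$
\|Z\|_{L^q}\lesssim\sqrt q,\qquad2\le q\le m. \tag{13}
$$

**One variable.** Let $K$ be a large integer. The function $\sigma'(s)\exp(-e^{-K}s^2)$ differs from $\sigma'(s)$ by $O(e^{-K}s^2)$. By Assumption 1 and a contour shift, its Fourier transform is $O(e^{K/2-a|\omega|})$ for some $a>0$.

In the inversion formula, discard the frequencies $|\omega|>2K/a$, and replace $e^{i\omega s}$ by its Taylor polynomial of degree $K^4-1$. Take the real part, integrate from $0$, and add $\sigma(0)$. We obtain a polynomial $P$ of degree at most $K^4$, whose coefficients have absolute sum $e^{O(K)}$, such that on $\mathbb R$
$$
|\sigma(s)-P(s)|+|\sigma'(s)-P'(s)|\lesssim(1+|s|)^3\Big(e^{-K}+(C|s|/K^3)^{K^4}\Big).
$$
Suppose $\|Z\|_{L^q}\lesssim\sqrt q$ for $2\le q\le2K^5$. Then Hölder's inequality gives, for large $K$,
$$
\|\sigma(Z)-P(Z)\|_{L^K}+\|\sigma'(Z)-P'(Z)\|_{L^K}\le e^{-K/2}. \tag{14}
$$

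**Induction over layers.** We claim the following for all large $K\le(\log m)^{O(1)}$. Each pre-activation $Z$ in layer $l$ has a polynomial approximant $\tilde Z$ of degree $K^{O(1)}$, determined by the first $l$ weight matrices, with $\|Z-\tilde Z\|_{L^K}\le e^{-K}$ at every $\xi$.

In the first layer, take $\tilde Z=Z$. Given the claim for layer $l$, apply it with $K^6$ in place of $K$. By Eq. (13), the coefficient bound and Hölder's inequality,
$$
\|P(Z)-P(\tilde Z)\|_{L^K}+\|P'(Z)-P'(\tilde Z)\|_{L^K}\le e^{O(K^4\log K)}e^{-K^6}.
$$
So $P(\tilde Z)$ and $P'(\tilde Z)$ approximate $\sigma(Z)$ and $\sigma'(Z)$ within $2e^{-K/2}$ in $L^K$.

For neuron $i$ of the next layer, use $m^{-1/2}\sum_j(W_0^{(l+1)})_{ij}P(\tilde Z_j)$. Its error is conditionally Gaussian, so by Minkowski's inequality the error has $L^K$ norm $O(\sqrt Ke^{-K/2})$. Replacing $K$ by $3K$ completes the induction. Taking $K$ to be a large multiple of $\log m$ proves the first assertion.

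**Small subcubes.** Let $\bar Z$ be the value of $Z$ at a fixed vertex of the subcube. For every fixed $q$ we have $\|Z-\bar Z\|_{L^q}=O(n^{-1/4})$. This is immediate in the first layer. It passes to the next layer by conditional Gaussianity and the Lipschitz property of $\sigma$.

In place of $P$, use the Taylor polynomial of $\sigma$ at $\bar Z$ of degree $J$. The errors in Eq. (14), now measured in $L^q$, are $O(n^{-J/4})$. For a large constant $J$, this is below any prescribed negative power of $m$. The same induction applies, with constant degrees and constant moment orders. ∎

## B Proof of Lemma 5

We use the compositional kernel of Daniely et al. (2016). Let $\kappa_0(r)=r$ and $\kappa_l(r)=\mathbb E\,\sigma(U)\sigma(V)$, where $U,V$ are centered Gaussians with variance $\kappa_{l-1}(1)$ and covariance $\kappa_{l-1}(r)$. By Mehler's formula,
$$
\kappa_l(r)=\sum_{j\ge0}b_{l,j}^2\big(\kappa_{l-1}(r)/\kappa_{l-1}(1)\big)^j, \tag{15}
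$$
where the $b_{l,j}$ are the Hermite coefficients of $\sigma(\sqrt{\kappa_{l-1}(1)}\,\cdot)$. In particular, $\kappa_l$ has non-negative power series coefficients.

**A coefficient that is not too small.** Let $H=Ct$ with $C$ large, and let $s\in[-H/2-1,-H/2]$. Among the points $s+jH$, $0\le j\le t$, only the first is negative. By Assumption 2, the $t$-th finite difference of $\sigma$ at these points is bounded away from zero. The same difference vanishes for any polynomial $P$ of degree below $t$. Hence
$$\max_j|(\sigma-P)(s+jH)|\gtrsim2^{-t}.$$
The Gaussian density at these points is at least $e^{-O(t^4)}$. Integrating over $s$ gives $\sum_{j\ge t}b_{1,j}^2\ge e^{-O(t^4)}$.

On the other hand, Eq. (14) gives $\sum_{j>K^4}b_{1,j}^2\le e^{-K}$. Take $K$ to be a large multiple of $t^4$. Then for some $q\in[t,t^{O(1)}]$, the coefficient of $r^q$ in $\kappa_1$ is at least $\exp(-t^{O(1)})$. This property passes to every $\kappa_l$, by keeping one fixed non-zero term with $j\ge1$ in Eq. (15).

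**Eigenvalues.** Each monomial $\chi_S$ is an eigenfunction of the kernel $\kappa_l((1+\langle\xi,\xi'\rangle)/d)$ under the uniform measure. Its eigenvalue is
$$
\lambda_S=\mathbb E_\xi\Big[\kappa_l\Big(\frac{1+\sum_i\xi_i}{d}\Big)\chi_S(\xi)\Big].
$$
The quantity $\mathbb E[(1+\sum_i\xi_i)^q\chi_S]$ is non-negative, and it is at least $1$ when $q\ge|S|$. Hence $\lambda_S\ge n^{-t^{O(1)}}$ for $|S|\le t$.

**Finite width.** Put $a(\xi)=\sigma(z_0^{(l)}(\xi))/\sqrt m$. Given the earlier layers, $\langle a(\xi),a(\xi')\rangle$ is an average of $m$ independent sub-exponential variables. By Gaussian interpolation, their mean is a Lipschitz function of the previous $2\times2$ Gram matrix on bounded sets. Bernstein's inequality, a union bound over the $4^n$ pairs, and induction over layers give
$$
\max_{\xi,\xi'}\Big|\langle a(\xi),a(\xi')\rangle-\kappa_l\big((1+\langle\xi,\xi'\rangle)/d\big)\Big|\lesssim\sqrt{n/m}
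$$
with probability $1-O(e^{-n})$.

Finally, set $v_S=\lambda_S^{-1}\,\mathbb E_{\xi'}[\chi_S(\xi')a(\xi')]$. Then $\|v_S\|\lesssim\lambda_S^{-1}$, and $|\langle v_S,a(\xi)\rangle-\chi_S(\xi)|\lesssim\lambda_S^{-1}\sqrt{n/m}$ for every $\xi$. ∎
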